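# Multiplying Error Credits: A Sharp Product Rule for Bias-Robust Error Bounds under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error credits let a separation logic add error probabilities, but concentration bounds come from multiplying them. We show that the standard separating conjunction supports multiplication, even when program components are not independent. We consider clients that adaptively draw a bounded number of samples from finite distributions, and errors that are witnessed by sets of samples. Suppose error $i$ has probability at most $\varepsilon_i$ for every client, even one that may inflate the probability of each outcome by a factor $e$. Then an ordinary client produces disjoint witnesses for all the errors with probability at most $\prod_i\varepsilon_i$. The witnesses may have any size and may be chosen after the run. If they share samples with fractional permissions $\lambda_i$, the bound is $\prod_i\varepsilon_i^{\lambda_i}$, and for this form the constant $e$ is optimal.

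Similar premises give Chernoff and Poisson tail bounds, and all three results yield derived rules of the unmodified Eris logic. For unbiased random oracles, if a witness of size at most $k$ can be found with probability at most $e^{-L}$, then $t$ disjoint witnesses can be found in the same number of queries with probability at most $\exp(-tL^2/(2k+L))$. The previous bound was nontrivial only for $L>k$. For constant $L$, the dependence on $k$ is optimal up to logarithmic factors.

## 1 Introduction

Many randomized programs tolerate a few errors. A replicated store survives several corrupted copies, and a hash table can set aside a few colliding keys. To verify such a program, one has to show that many errors together are much less likely than one.

The Eris logic of Aguirre et al. [1] represents a bound on the probability of error as a resource $↯\varepsilon$. These *error credits* combine additively:

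$$↯\varepsilon_1 * ↯\varepsilon_2\ \dashv\vdash\ ↯(\varepsilon_1+\varepsilon_2).$$

Aguirre et al. leave two related questions open. One is how to obtain concentration bounds that exploit independence. The other is how their ordinary separating conjunction relates to the probabilistic one of logics such as PSL [3], where $*$ means independence.

A natural answer is to treat random outcomes as resources. Each sampling step issues an exclusive *receipt* recording its outcome. An assertion $P$ about receipts describes the evidence for an error, and $P*Q$ says that two errors have disjoint evidence. Write $V_1(P)$ for the greatest probability with which a client can obtain evidence for $P$. One would like the rule

$$V_1(P*Q)\le V_1(P)\,V_1(Q).$$

For a fixed sequence of independent samples, this is the van den Berg–Kesten–Reimer (BKR) inequality [4, 17]. Programs, however, decide what to sample after seeing earlier outcomes, and then the rule is false. The closest known substitute is the recent disjoint product lemma of Christ et al. [5], which loses a factor $e^k$ for each witness of size $k$.

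**A product rule without a loss in the witness size.** We strengthen the premise. Let $V_K(P)$ be the greatest probability of $P$ when the client may also bias each sample, making no outcome more than $K$ times as likely as it should be. We prove

$$V_1(P_1*\cdots*P_t)\le\prod_i V_e(P_i).$$

The inequality holds for any bounded number of samples from finite distributions. It allows any restriction on the client's requests that does not depend on the outcomes. Premises of this kind are often easy to obtain. For example, a proof that only pays to avoid lists of bad outcomes tolerates bias $K$ at $K$ times its cost.

**Permissions become exponents.** Receipts can be shared using fractional permissions. Evidence held with permission $\lambda_i$ contributes the factor $V_e(P_i)^{\lambda_i}$. This form of the rule fails for every bias below $e$, and for each such bias we determine exactly how much the exponents must shrink.

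**Concentration.** The number of errors with disjoint evidence obeys the Chernoff bound for independent trials of probabilities $V_e(P_i)$. For repeated occurrences of one error, the decay is faster than exponential. If $V_4(P)\le1-e^{-\Lambda}$ and $t>2\Lambda$, then $t$ disjoint occurrences have probability at most $(\Lambda/t)^t$. A robust bound on the first occurrence therefore controls the whole tail.

**Contributions.** In the setting just described, we give:

- an adaptive BKR inequality with fractional permissions, with the exact trade-off between bias and exponent (Theorem 3.1);
- Chernoff and Poisson bounds from bias-robust premises (Theorems 3.2 and 3.3);
- corresponding derived rules of Eris for uniform sampling (Theorem 3.4);
- versions with unbiased premises for faulty operations, repeatable requests and random oracles. The random-oracle bound is nontrivial at every success probability below one, and its dependence on witness size is nearly optimal at constant success probability (§4).

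The proofs are not mechanized.

**Outline.** Section 2 fixes the model, §3 states the main results and §4 applies them. Section 5 proves soundness and §6 proves optimality. Sections 7 and 8 discuss related and future work.

## 2 Preliminaries

### 2.1 Error Credits

We use the following facts about Eris [1]. Credits can be split, combined and discarded, and $↯1\vdash\mathsf{False}$. For $\mathcal E:\{0,\dots,N\}\to[0,1]$ with mean $\varepsilon$, the rule HT-RAND-EXP gives

$$\{↯\varepsilon\}\ \mathsf{rand}\ N\ \{x.\ ↯\mathcal E(x)\}.$$

By the adequacy theorem, a program verified from $↯\varepsilon$ returns a value violating its pure postcondition with probability at most $\varepsilon$. Eris also inherits the ghost state of Iris [11].

### 2.2 Samplers, Patterns and Prices

**Definition 2.1 (Sampler).** A *sampler* consists of a finite set $A$ of requests, a finitely supported distribution $\mu_a$ for each $a\in A$, a horizon $n$, and a nonempty set $\mathcal A\subseteq A^n$ of permitted request sequences.

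A *history* is a sequence $(a_1,x_1)\cdots(a_s,x_s)$ in which $a_1\cdots a_s$ is a prefix of a permitted sequence and each $x_j$ is in the support of $\mu_{a_j}$. A *trace* is a history of length $n$. We identify a history with its set of *receipts* $(j,a_j,x_j)$.

For example, a lazily sampled hash function with a bounded number of queries is a sampler. Its requests are keys, and its permitted sequences are those without repetition.

**Definition 2.2 (Pattern).** A *pattern* $P$ is a family of finite sets of receipts, called *witnesses*. A history satisfies $P$, written $h\models P$, if it contains a witness. The pattern has *width* at most $k$ if every witness has at most $k$ receipts.

For permissions $\lambda_i\in(0,1]$, the witnesses of $P_1^{\lambda_1}*\cdots*P_t^{\lambda_t}$ are the unions $\bigcup_iC_i$ with $C_i\in P_i$ and

$$\sum_{i:\,\rho\in C_i}\lambda_i\le1\qquad\text{for every receipt }\rho. \tag{1}$$

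We omit permissions equal to 1. When all are 1, condition (1) is pairwise disjointness. We write $P^{*t}$ for $P*\cdots*P$ with $t$ factors.

**Definition 2.3 (Price).** Let $K\ge1$. At each step, a *$K$-biased client* chooses a permitted next request $a$ and a distribution $\nu\le K\mu_a$, and receives an outcome drawn from $\nu$. It may use private memory and randomness. For a function $f$ on traces, $V_K(f)$ is the greatest expectation of $f$ over such clients. The *price* $V_K(P)$ is this quantity for the indicator of $P$.

For $K=1$ we must have $\nu=\mu_a$, so the client is unbiased.

Prices are computed by backward induction. Put $F=f$ on traces and

$$F(h)=\max_a\ \max_{\nu\le K\mu_a}\ \mathbb E_{x\sim\nu}\,F(h\cdot(a,x)) \tag{2}$$

on shorter histories. The function $F$ is a supermartingale under every client, and a martingale under the deterministic client that takes the maxima. Hence $V_K(f)=F(\emptyset)$, and a deterministic client attains it.

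To bound a price, it suffices to give a function that dominates $f$ on traces and satisfies (2) with $\ge$. For $K=1$ this is the usual accounting of error credits.

## 3 The Product Rule

For $0<\theta\le1$ define

$$\kappa(\theta)=e\,(1-\theta)^{(1-\theta)/\theta},\qquad\kappa(1)=e.$$

As $\theta\to0$, we have $\kappa(\theta)=1+\theta/2+O(\theta^2)$.

**Theorem 3.1 (Product rule).** Let $0<\theta\le1$ and $K\ge1$. The inequality

$$V_1\big(P_1^{\lambda_1}*\cdots*P_t^{\lambda_t}\big)\le\prod_{i=1}^tV_K(P_i)^{\theta\lambda_i} \tag{3}$$

holds for all samplers, patterns and permissions if and only if $K\ge\kappa(\theta)$. If $K<\kappa(\theta)$, it fails already for uniform distributions and rational permissions.

**Theorem 3.2 (Chernoff bound).** Let $Z$ be the greatest size of a set $I\subseteq\{1,\dots,t\}$ such that the trace contains disjoint witnesses for the $P_i$ with $i\in I$. For $z\ge1$,

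$$V_1(z^Z)\le\prod_{i=1}^t\big(1+(z-1)V_e(P_i)\big).$$

Consequently, if $\sum_iV_e(P_i)\le m$ and $u\ge m>0$, every unbiased client has

$$\Pr[Z\ge u]\le e^{-m}(em/u)^u.$$

**Theorem 3.3 (Poisson bound).** Let $0<\alpha<1$ and $K\ge(1-\alpha)^{-1/\alpha}$. If $V_K(P)\le1-e^{-\Lambda}$ and $t>\Lambda/\alpha$, then

$$V_1(P^{*t})\le(\Lambda/t)^t.$$

Taking $\alpha=1/2$ allows $K=4$. Every $K>e$ is allowed for a sufficiently small $\alpha$.

**Proof rules.** Suppose each $\mu_a$ is uniform on $\{0,\dots,N_a\}$. We use two predicates, indexed by a ghost name $\gamma$ that we mostly suppress. The predicate $\mathsf{log}(\bar a)$ records the requests made so far. The predicate $\mathsf{rcpt}^\lambda(\rho)$ asserts ownership of receipt $\rho$ with rational permission $\lambda$. A pattern becomes the assertion

$$[\![P]\!]^\lambda\triangleq\exists C\in P.\ \mathop{\Large *}_{\rho\in C}\mathsf{rcpt}^\lambda(\rho).$$

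Let $R$ be a finite union of patterns $P_1^{\lambda_1}*\cdots*P_t^{\lambda_t}$ with rational permissions. The *interface for $R$ at cost $\varepsilon$* consists of four rules:

$$
\begin{array}{ll}
\text{LOG-ALLOC}&↯\varepsilon\ \Rrightarrow\ \exists\gamma.\ \mathsf{log}_\gamma([\,])\\[3pt]
\text{HT-RAND-LOG}&\{\mathsf{log}(\bar a)\}\ \mathsf{rand}\ N_a\ \{x.\ \mathsf{log}(\bar a\cdot a)*\mathsf{rcpt}^1(|\bar a|+1,a,x)\}\\[3pt]
\text{RCPT-SPLIT}&\mathsf{rcpt}^{\lambda+\lambda'}(\rho)\dashv\vdash\mathsf{rcpt}^{\lambda}(\rho)*\mathsf{rcpt}^{\lambda'}(\rho)\\[3pt]
\text{LOG-REFUTE}&\mathsf{log}(\bar a)*[\![P_1]\!]^{\lambda_1}*\cdots*[\![P_t]\!]^{\lambda_t}\vdash\mathsf{False}
\end{array}
$$

The second rule requires $\bar a\cdot a$ to be a prefix of a permitted sequence. There is one instance of the last rule for each member of the union.

**Theorem 3.4 (Derived rules).** Predicates satisfying this interface can be defined in Eris if and only if $\varepsilon\ge V_1(R)$.

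Each bound in Theorems 3.1–3.3 is therefore a sufficient cost. In particular, $\prod_iV_e(P_i)$ credits suffice to refute $[\![P_1]\!]*\cdots*[\![P_t]\!]$, where $*$ is the usual connective of Iris.

Requests are ghost labels chosen by the prover. The surrounding program may use higher-order store, recursion and other random samples. Receipts may change owners freely, so a proof need not decide at sampling time which error a receipt will help to witness.

## 4 Case Studies

In three common settings, an unbiased bound implies a robust one.

**Lemma 4.1 (Removing the bias).**

1. Suppose outcomes are bits with $\mu_a(1)=p_a\le1/K$, and witnesses contain only outcomes equal to 1. Then $V_K(P)$ is at most the unbiased price of $P$ at rates $Kp_a$.
2. Suppose all request sequences are permitted, and $P$ is closed under strictly increasing changes of timestamps. Indicating the horizon by a superscript, $V_K^{(n)}(P)\le2V_1^{(\lceil Kn\rceil)}(P)$.
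3. In any sampler, if $P$ has width at most $k$, then $V_K(P)\le K^kV_1(P)$.

The lemma is proved in §5.4. Below we repeatedly use $x\le1-e^{-2x}$ for $0\le x\le1/2$.

### 4.1 Faulty Operations

Suppose each operation fails with probability $p\le1/e$, as with the faulty allocator of [1]. A client observes the failures and chooses its next operation accordingly. Let each $P_i$ describe harmful sets of failures, and write $V[p]$ for the unbiased price at rate $p$. Theorem 3.1 and Lemma 4.1(1) give

$$V[p](P_1*\cdots*P_t)\le\prod_iV[ep](P_i).$$

Thus the van den Berg–Kesten inequality for increasing events survives adaptivity after a constant increase in the fault rate.

### 4.2 Repeatable Requests

Under the assumptions of Lemma 4.1(2), Theorem 3.1 gives

$$V_1^{(n)}(P_1*\cdots*P_t)\le\prod_i2V_1^{(\lceil en\rceil)}(P_i).$$

If $V_1^{(4n)}(P)\le\eta\le1/4$, Theorem 3.3 with $\alpha=1/2$ and $\Lambda=4\eta$ gives

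$$V_1^{(n)}(P^{*t})\le(4\eta/t)^t\qquad(t\ge3).$$

Neither bound mentions bias or width. By both directions of Theorem 3.4, they also transform Eris specifications as black boxes. Any implementation of the interface that excludes one error in $4n$ samples, at cost $\eta\le1/4$, yields one that excludes $t\ge3$ disjoint errors in $n$ samples, at cost $(4\eta/t)^t$.

### 4.3 Hash Functions

A cached hash value cannot be resampled, so here we use the width.

**Corollary 4.2 (Disjoint products).** In any sampler, let $P$ have width at most $k\ge1$, and let $V_1(P)\le\eta=e^{-L}<1$. Then

$$V_1(P^{*t})\le\Big(\eta\,e^{k(1-\eta^{1/k})}\Big)^t\le\exp\Big(-\frac{tL^2}{2k+L}\Big).$$

If also $e^{k+1}\eta\le1/2$ and $t>k+1$, then

$$V_1(P^{*t})\le(2e^{k+1}\eta/t)^t.$$

*Proof.* Take $\theta=1-e^{-L/k}$ and $K=\kappa(\theta)$, so that $\theta\ln K=\theta-(1-\theta)L/k$. Theorem 3.1 and Lemma 4.1(3) give

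$$\tfrac1t\ln V_1(P^{*t})\le\theta(k\ln K-L)=k\theta-L.$$

The second inequality is $x-1+e^{-x}\ge x^2/(2+x)$ at $x=L/k$. It holds because $x-2+(2+x)e^{-x}$ vanishes at zero and has derivative $1-(1+x)e^{-x}\ge0$.

For the last claim, take $\alpha=1/(k+1)$ and $K=(1+1/k)^{k+1}$. Then $K^k\le e^{k+1}$, so Theorem 3.3 applies with $\Lambda=2e^{k+1}\eta\le1$. ∎

For random oracles, Christ et al. [5, Lemma 1.1] prove the bound $(e^k\eta)^t$. Their setting is the hash sampler with horizon $Q+tk$, which lets a $Q$-query algorithm also query its outputs. The first bound of Corollary 4.2 is always smaller than theirs, and it decays for every $\eta<1$. The last bound gains a factor $(2e/t)^t$.

For constant $\eta$, the corollary gives decay once $t$ is large compared with $k$. The next theorem shows that there may be no decay at all until almost that point.

**Theorem 4.3 (No decay without bias).** Fix $0<\eta<1$. For each sufficiently large power of two $t$, there are a hash sampler with one-bit outputs and at most $t^3$ queries, and a pattern $P$ of width $O(t\log^{10}t)$, such that

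$$V_1(P)\to\eta\quad\text{and}\quad V_1(P^{*t})\to\eta\qquad(t\to\infty).$$

**Example.** A client makes $n$ queries to a hash function from $\{1,\dots,N\}$ to itself. Let $P$ say that the receipts contain a cycle of hash pointers. BKR gives nothing, since every such function has a cycle. The width can be $n$, so bounds based on width are weak.

To prevent a cycle, it suffices that the $s$-th outcome avoid the $s$ keys requested so far. Hence $V_K(P)\le K\varepsilon$, where $\varepsilon=n(n+1)/(2N)$. If $\varepsilon\le1/8$ and $t\ge3$, Theorems 3.3 and 3.4 exclude $t$ disjoint cycles for $(8\varepsilon/t)^t$ credits. We did not have to examine any execution after its first cycle.

## 5 Soundness

The idea is to condition a client on obtaining all the witnesses and let a biased client imitate the conditioned run. The imitation loses some receipts. We bound the total loss by the relative entropy of the conditioning, and condition (1) divides that loss among the witnesses.

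### 5.1 Shadowing a Run

Let $Q$ be a distribution on traces under which each request is a function of the preceding history. For $\omega=(a_1,x_1)\cdots(a_n,x_n)$ in its support, and for $K\ge1$, define

$$r_s=\frac{Q(x_s\mid\omega_{<s})}{\mu_{a_s}(x_s)},\qquad p_s=\min(1,K/r_s).$$

Let $\pi$ be the trace distribution of a deterministic unbiased client with the same rule for choosing requests. Then

$$\prod_sr_s=Q(\omega)/\pi(\omega). \tag{4}$$

**Lemma 5.1 (Shadowing).** There is a $K$-biased client whose trace $y$ is jointly distributed with a trace $\omega\sim Q$ and a set $G\subseteq\{1,\dots,n\}$ such that:

- $y_s=\omega_s$ for every $s\in G$;
- conditionally on $\omega$, the events $s\in G$ are independent and have probabilities $p_s$.

*Proof.* The client keeps $\omega_{<s}$ in private memory and makes the request $a$ determined by it. Let $q=Q(\cdot\mid\omega_{<s})$, let $m=\min(q,K\mu_a)$ pointwise, and write $|m|$ for the mass of $m$. Since $|m|\le1\le K$, there is a distribution $\nu$ with $m\le\nu\le K\mu_a$.

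The client draws $x$ from $\nu$. With probability $m(x)/\nu(x)$, it puts $s$ in $G$ and appends $(a,x)$ to $\omega$. Otherwise it privately draws $x'$ from $(q-m)/(1-|m|)$ and appends $(a,x')$. This second case has probability $1-|m|$.

Given the entire past, the probability of appending a specified outcome $x$ with $s\in G$ is $m(x)=q(x)p_s$. With $s\notin G$ it is $q(x)(1-p_s)$. These quantities depend on the past only through $\omega_{<s}$, so

$$\Pr[\omega,G]=Q(\omega)\prod_{s\in G}p_s\prod_{s\notin G}(1-p_s).$$

Finally, $y$ and $\omega$ have the same requests, so the client's request sequence is permitted. ∎

We identify a witness $C\subseteq\omega$ with its set of timestamps. If $C\subseteq G$, then $y$ also contains this witness. Given $\omega$, this happens with probability $\prod_{s\in C}p_s$, even when the choice of $C$ depends on all of $\omega$.

### 5.2 The Entropy Estimate

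**Lemma 5.2.** Let $0<\theta\le1$ and $K\ge1$. The inequality

$$\theta\,r\ln(r/K)\le r\ln r-r+1 \tag{5}$$

holds for all $r>0$ if and only if $K\ge\kappa(\theta)$. It always holds for $r\le K$.

*Proof.* The right side is nonnegative, which proves the last claim. Dividing by $r$, inequality (5) becomes

$$\theta\ln K\ge1-1/r-(1-\theta)\ln r.$$

For $\theta<1$, the right side is greatest at $r=1/(1-\theta)$, where it equals $\theta+(1-\theta)\ln(1-\theta)=\theta\ln\kappa(\theta)$. For $\theta=1$, its supremum is 1. ∎

Write $D(Q\|\pi)=\mathbb E_Q\ln(Q/\pi)$.

**Lemma 5.3.** If $K\ge\kappa(\theta)$, then $\theta\,\mathbb E_Q\sum_s\ln(1/p_s)\le D(Q\|\pi)$.

*Proof.* Fix $\omega_{<s}$, take $a$ and $q$ as above, and put $r=q/\mu_a$. Write $\ln_+=\max(\ln,0)$ and use the convention $0\ln0=0$. By (5) and the nonnegativity of its right side,

$$\theta\,\mathbb E_q\ln(1/p_s)=\mathbb E_{\mu_a}[\theta r\ln_+(r/K)]\le\mathbb E_{\mu_a}[r\ln r-r+1]=\mathbb E_q\ln r.$$

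Average over $\omega_{<s}$, sum over $s$, and use (4). ∎

### 5.3 Products and Tails

*Proof of Theorem 3.1, sufficiency.* Let $R$ be the conjunction in (3), and assume $\beta=V_1(R)>0$. Let $\pi$ be the trace distribution of an optimal deterministic unbiased client, and let $Q$ be $\pi$ conditioned on $R$. Then $D(Q\|\pi)=\ln(1/\beta)$.

For each $\omega$ in the support of $Q$, fix witnesses $C_i(\omega)\subseteq\omega$ satisfying (1). Lemma 5.1 and Jensen's inequality give

$$V_K(P_i)\ge\mathbb E_Q\prod_{s\in C_i}p_s\ge\exp\Big(-\mathbb E_Q\sum_{s\in C_i}\ln(1/p_s)\Big).$$

Every term $\ln(1/p_s)$ is nonnegative. By (1) and Lemma 5.3,

$$\sum_i\theta\lambda_i\ln\frac1{V_K(P_i)}\le\theta\,\mathbb E_Q\sum_s\ln\frac1{p_s}\le\ln\frac1\beta.$$

This is (3). ∎

*Proof of Theorem 3.2.* Let $\pi$ come from a deterministic client attaining $\beta=V_1(z^Z)$, and put $Q=z^Z\pi/\beta$. Then

$$D(Q\|\pi)=(\ln z)\,\mathbb E_QZ-\ln\beta.$$

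For each $\omega$, fix a set $I(\omega)$ of size $Z(\omega)$ and disjoint witnesses $C_i(\omega)$ for $i\in I(\omega)$.

Apply Lemma 5.1 with $K=e$. Let $Y_i$ equal $z$ if $y\models P_i$, and 1 otherwise. The conditional mean $\mathbb E[Y_i\mid\omega]$ is always at least 1. When $i\in I(\omega)$, it is also at least $z\prod_{s\in C_i}p_s$. By Jensen's inequality,

$$\ln\big(1+(z-1)V_e(P_i)\big)\ge\ln\mathbb EY_i\ge\mathbb E_Q\Big[\mathbf 1_{i\in I}\Big(\ln z-\sum_{s\in C_i}\ln\frac1{p_s}\Big)\Big].$$

By disjointness and Lemma 5.3, the sum of the right sides over $i$ is at least $(\ln z)\mathbb E_QZ-D(Q\|\pi)=\ln\beta$. This proves the first claim.

Markov's inequality now gives $\Pr[Z\ge u]\le z^{-u}e^{(z-1)m}$. Take $z=u/m$. ∎

*Proof of Theorem 3.3.* Assume $\beta=V_1(P^{*t})>0$. Choose $Q$ and disjoint witnesses $C_1,\dots,C_t$ as in the proof of Theorem 3.1, and define

$$W=\prod_s\min(r_s,K)^{-\alpha}.$$

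Given $\omega_{<s}$, the mean under $Q$ of the $s$-th factor is

$$\mathbb E_{\mu_a}\max(r^{1-\alpha},rK^{-\alpha})\le\mathbb E_{\mu_a}[\alpha+(1-\alpha)r]=1.$$

Here we used weighted AM–GM and $K^{-\alpha}\le1-\alpha$. It follows that $\mathbb E_QW\le1$. Since $r_sp_s=\min(r_s,K)$ and $\prod_sr_s=1/\beta$, we also have $\prod_sp_s=\beta W^{-1/\alpha}$.

Apply Lemma 5.1. Given $\omega$, the events $C_i\subseteq G$ are independent. Their probabilities $g_i$ satisfy $\prod_ig_i\ge\prod_sp_s$. Put $c=\min(t\beta^{1/t},\alpha t)$. By AM–GM and the inequality $e^x\ge1+x$,

$$\sum_ig_i\ge t\beta^{1/t}W^{-1/(\alpha t)}\ge cW^{-1/(\alpha t)}\ge c-\frac c{\alpha t}\ln W.$$

Hence

$$\Pr[y\not\models P\mid\omega]\le\prod_i(1-g_i)\le e^{-c}\,W^{c/(\alpha t)}.$$

As $c/(\alpha t)\le1$, Jensen's inequality gives $\Pr[y\not\models P]\le e^{-c}$. The hypothesis says that this probability is at least $e^{-\Lambda}$. So $c\le\Lambda<\alpha t$, which forces $t\beta^{1/t}=c\le\Lambda$. ∎

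### 5.4 Removing the Bias

*Proof of Lemma 4.1.* Fix an optimal deterministic $K$-biased client for $P$.

(1) Simulate this client in the sampler with rates $Kp_a$. When it chooses $a$ and $\nu$, make request $a$. Report a real outcome 1 as 1 with probability $\nu(1)/(Kp_a)$, and report 0 in all other cases. The reported outcome has distribution $\nu$, and every reported 1 is real. So every reported witness is a real one.

(2) When the client chooses $a$ and $\nu$, repeat request $a$ until an outcome is accepted, accepting $x$ with probability $\nu(x)/(K\mu_a(x))$. The accepted outcome has distribution $\nu$. Independently of it, the number of trials is geometric with success probability $1/K$, whatever the past.

The total number of trials is therefore independent of the accepted trace. It is at most $\lceil Kn\rceil$ with probability

$$\Pr[\mathrm{Bin}(\lceil Kn\rceil,1/K)\ge n]\ge1/2,$$

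because a binomial distribution has a median no smaller than the floor of its mean [12]. Truncate or pad the run to this horizon. If the simulation finishes, the accepted trace occurs in the real one with increasingly relabelled timestamps.

(3) Let $Q$ be the trace distribution of the biased client, so that $r_s\le K$. Apply Lemma 5.1 with bias 1. Then $p_s\ge1/K$, so a witness in $\omega$ survives in $y$ with conditional probability at least $K^{-k}$. ∎

### 5.5 The Derived Rules

*Proof of Theorem 3.4.* Suppose $\varepsilon\ge V_1(R)$, and let $F$ be the function (2) for $R$ with $K=1$. Use the standard Iris ghost map from timestamps to pairs $(a,x)$. Let $\mathsf{rcpt}$ be its fractional fragments and $\mathsf{auth}$ its authoritative part. Define

$$\mathsf{log}(\bar a)\triangleq\exists h.\ (h\text{ is a history with requests }\bar a)*\mathsf{auth}(h)*↯F(h).$$

LOG-ALLOC allocates the empty map and uses $F(\emptyset)\le\varepsilon$. RCPT-SPLIT is a law of the ghost map.

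For HT-RAND-LOG, equation (2) lets us weaken $↯F(h)$ to the mean of $F(h\cdot(a,x))$. Apply HT-RAND-EXP, then insert the outcome at the fresh timestamp $|h|+1$.

For LOG-REFUTE, agreement with the authoritative map puts each $C_i$ inside $h$, and validity of the fractions gives (1). Thus $h$ and all its extensions satisfy $R$. So $F(h)=1$, and $↯1$ gives the contradiction.

Conversely, suppose some predicates satisfy the interface. Write an optimal deterministic unbiased client for $R$ as a finite tree of samples and conditionals. Let it return false exactly at the leaves whose trace satisfies $R$. Starting from $↯\varepsilon$, allocate a log and collect a receipt at each sample. At a false leaf, split the receipts and apply LOG-REFUTE. This proves that the program returns true, so adequacy gives $V_1(R)\le\varepsilon$. ∎

## 6 Optimality

Both constructions let the client declare what its earlier samples were. Each witness then checks a small random part of the declaration.

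### 6.1 The Exact Bias

*Proof of Theorem 3.1, necessity.* Suppose (3) holds for all uniform samplers and rational permissions. Fix a real $r>K$, integers $B>r$ and $k\ge1$, and a rational $\delta\in(0,1)$. Put $p=1/B$. For a large integer $M$, put $N=\lceil rpM\rceil$.

The sampler has horizon $M+t$. Each of the first $M$ steps makes a fixed request with $B$ equally likely outcomes. Call such a step a *hit* if its outcome is 0. Each of the last $t$ requests is an arbitrary $N$-element set $H\subseteq\{1,\dots,M\}$, and its outcome is uniform on $H^k$.

A witness for $P_i$ consists of the receipt of step $M+i$, together with receipts showing that all entries of its tuple are hits.

*One pattern.* For a $K$-biased client, the number $J$ of hits is stochastically dominated by $\mathrm{Bin}(M,Kp)$. Whichever $H$ is requested, the $i$-th tuple consists of hits with conditional probability at most $K\min(1,J/N)^k$. Thus

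$$V_K(P_i)\le v_M:=K\,\mathbb E\min\big(1,\mathrm{Bin}(M,Kp)/N\big)^k.$$

This bound does not depend on $t$, and $v_M\to K(K/r)^k$ by the law of large numbers.

*All patterns.* Give each pattern permission $\lambda=(1-\delta)N/(tk)$. If an unbiased client sees at least $N$ hits, it chooses a set $H$ of $N$ hits and requests it $t$ times.

Each tuple contains a given $j\in H$ with probability at most $k/N$. Take $t$ sufficiently large in terms of the other parameters. Then $\lambda\le1$, and by the law of large numbers, with probability at least $1/2$ no $j$ lies in more than $1/\lambda$ tuples. In that case (1) holds. Inequality (3) therefore gives

$$\tfrac12\Pr[\mathrm{Bin}(M,p)\ge N]\le v_M^{\theta(1-\delta)N/k}.$$

Take logarithms, divide by $-M$, and let $M\to\infty$. The standard large-deviation limit for binomial tails yields

$$rp\ln r+(1-rp)\ln\frac{1-rp}{1-p}\ \ge\ \theta(1-\delta)\,rp\Big(\ln\frac rK-\frac{\ln K}k\Big).$$

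Let $k\to\infty$ and $\delta\to0$. Then divide by $p$ and let $B\to\infty$, obtaining

$$r\ln r-r+1\ge\theta r\ln(r/K).$$

Since $r>K$ was arbitrary, Lemma 5.2 gives $K\ge\kappa(\theta)$. ∎

### 6.2 Exclusive Receipts

With exclusive receipts, the random checks must not overlap. We assign them through a random switching network. The two witnesses that cross a switch will both be able to certify its setting without sharing a receipt.

*Proof of Theorem 4.3.* Let $t=2^\ell$, and put

$$m=t\ell^4,\qquad b=2\ell^5+1,\qquad d=4\ell,\qquad w=10t\ell,\qquad n=mt(1+\ell b).$$

For large $\ell$ we have $n\le t^3$. Choose $\tau$ so that $\Pr[\mathrm{Bin}(mt,1/2)\ge\tau]\to\eta$.

The butterfly network has $t$ wires indexed by $\{0,1\}^\ell$. Its $s$-th layer has a switch on each pair of wires differing only in bit $s$, and a switch with value 1 exchanges its wires. There is exactly one path from a given input to a given output, and it prescribes the values of $\ell$ switches. Any setting of all switches routes the inputs to distinct outputs. Each switch is then entered once on each of its two sides, which we call 0 and 1.

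*The keys.* The hash function assigns independent fair bits to the following keys:

- *data* $X(j,c)$, for rows $j\le m$ and outputs $c$;
- *votes* $S(z,j,v,g)$, for arrays $z\in\{0,1\}^{m\times t}$, rows $j$, switches $v$ and indices $g\le b$;
- *waivers* $U(z,j,v,u,g)$, with an additional string $u\in\{0,1\}^b$.

A client queries $n$ distinct keys.

*The pattern.* A witness is specified by an input $i$, an array $z$ with at least $\tau$ ones, and, for each row $j$, a path from $i$ to some output $c_j$. It consists of the following receipts, with arbitrary timestamps.

1. For each switch $v$ on the path in row $j$, entered on side $\sigma$, choose a string $u$ whose majority is the value prescribed by the path. For each $g\le b$, include either $S(z,j,v,g)=u_g$ or $U(z,j,v,u,g)=\sigma$.
2. For each row with $z(j,c_j)=1$, include $X(j,c_j)=1$.

The width is at most $m(1+\ell b)=O(t\ell^{10})$.

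*Finding $t$ disjoint witnesses.* Query all the data. If there are at least $\tau$ ones, take $z=X$. For each row and switch, query the votes, let $u$ be their actual values, and query the waivers for $u$. This takes $n$ queries in total.

In each row, set every switch to the majority of its votes and follow the resulting paths. At each switch and index $g$, the path on the side named by the waiver takes that waiver, and the other path takes the vote. The paths also end at distinct data bits. The $t$ inputs thus have disjoint witnesses, so $V_1(P^{*t})\ge\eta-o(1)$.

*Finding one witness.* Fix a deterministic client, and regard the whole hash function as sampled in advance. We exclude two unlikely events.

Let $E_1$ be the event that the client queries a waiver with some prefix $(z,j,v,u)$ such that $u$ differs from the actual votes in more than $d$ places, and the waivers at those places are all equal. Condition on all data and votes. When a waiver prefix is first queried, its bits are still independent and uniform. Hence

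$$\Pr[E_1]\le n2^{-d}\le1/t.$$

Call a switch *firm*, for given $z$ and $j$, if its number of votes equal to 1 differs from $b/2$ by more than $d$. This fails with probability $O(d/\sqrt b)=O(\ell^{-3/2})$. Say that $i$ is *firmly routed* to $c$ if all switches on the path from $i$ to $c$ are firm and have the prescribed majorities. For fixed $z,j,i$, these events are disjoint as $c$ varies. For large $\ell$, each has probability at least

$$\big((1-O(\ell^{-3/2}))/2\big)^\ell\ge1/(2t).$$

Call $(j,c)$ a *lie* of $z$ if $z(j,c)=1$ and $X(j,c)=0$. Let $E_2$ be the event that the client queries a key with some prefix $z$ such that $z$ has more than $w$ lies, and some input is not firmly routed to a lie in any row. Condition on the data. When a prefix $z$ is first queried, its votes are independent and uniform. Independence of the rows and a union bound over queries and inputs give

$$\Pr[E_2]\le nt\,e^{-w/(2t)}\le t^4e^{-5\ell}=o(1).$$

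Suppose neither event occurs and the trace contains a witness, with input $i$ and array $z$. Wherever one of its strings $u$ differs from the actual votes, the witness contains a waiver equal to $\sigma$. Since $E_1$ fails, there are at most $d$ such places. So the witness follows the actual majority at every firm switch.

It follows that if $i$ is firmly routed to $c$ in row $j$, then $c_j=c$. By condition 2, this position is not a lie. Since $E_2$ fails, $z$ has at most $w$ lies, and so $X$ has at least $\tau-w$ ones.

Every point probability of $\mathrm{Bin}(mt,1/2)$ is $O(1/\sqrt{mt})$, and $w/\sqrt{mt}=10/\ell$. Therefore $V_1(P)\le\eta+o(1)$. As $V_1(P^{*t})\le V_1(P)$, both prices tend to $\eta$. ∎

## 7 Related Work

**Probabilities and separation logic.** PSL [3] and Lilac [13] interpret separation as independence, and Amaryllis [14] combines this interpretation with conditioning and dynamic allocation. Probabilistic resource algebras [15] give such logics a common foundation with error credits. Our assertions instead describe a single execution, and the model of Eris [1] is unchanged. The components may communicate freely. In exchange, our premises must bound each error against all permitted clients.

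**Disjoint occurrence.** For product measures, van den Berg and Kesten [4] proved the product inequality for increasing events, and Reimer [17] proved it for all events. Baron and Kahn [2] compare the number of increasing events that occur disjointly with a sum of independent trials. Fractional exponents appear in Finner's inequality [9], where the coordinates used by each function are fixed in advance. The lemma of Erdős and Tetali [8] gives factorial decay in terms of the expected number of witnesses. Theorem 3.3 uses only the robust probability that some witness occurs. These earlier inequalities need no bias, but they do not treat adaptive requests.

**Adaptive direct products.** The closest work is that of Christ et al. [5], who formulate the adaptive problem for random oracles. They prove the bound $(e^k\eta)^t$ and show that a loss $\exp(tk^{1-O(\alpha)})$ over $\eta^t$ can occur, for any fixed $\alpha\in(0,1]$. Their upper bound is what Theorem 3.1 and Lemma 4.1(3) give at $\theta=1$, and we claim no novelty for that case or its method of proof. Our additions are the width-independent inequality with its exact bias threshold, the tail bounds, and the upper and lower bounds at constant success probability.

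Conditioning on success and distributing relative entropy is a standard method in parallel repetition [16], used in particular by Chung and Pass [6]. Drucker [7] proves direct product theorems for queries to separate inputs, where ownership of the samples is fixed beforehand. Biased clients are a variant of Santha–Vazirani sources [18]. Allowing an oracle adversary to resample, as in §4.2, is related to the salted soundness of Haitner, Nukrai and Yogev [10].

## 8 Conclusions and Future Work

For bounded adaptive sampling, error bounds that tolerate bias $e$ multiply across the standard separating conjunction. Fractional permissions become exponents, and with them the constant $e$ is exact. The resulting product and concentration rules are derivable in Eris as it stands.

When all receipts are exclusive, Theorem 4.3 shows that some bias is still necessary, but we have not determined whether a constant below $e$ suffices. It also remains to remove the logarithmic factors in that theorem and to mechanize the proofs.
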